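\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\defn}{\triangleq}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equating image sizes to entropies with the optimal number of parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graves and Wong showed that any set of length-$n$ source sequences splits
into $O(n)$ parts on which, for $D$ given discrete memoryless channels, the
image size exponents and the output entropy rates under uniform input agree
to within a fixed $\epsilon$. We determine how many parts are needed in the
worst case. For every tuple of finite-alphabet channels and every fixed image
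probability, the number is $\Theta(\epsilon^{-d})$ throughout the range
$C/\sqrt n\le\epsilon\le1$, where the integer $d\le D$ has an explicit
single-letter formula. In particular $d=D$ if the channels are pairwise
inequivalent and none is noiseless or useless. For one channel and fixed
$\epsilon$, the number is exactly $\lceil\ell/\epsilon\rceil$ for all large
$n$ unless $\ell/\epsilon$ is an integer, where $\ell$ is a single-letter
constant. A key step is to find all linear identities among the multi-letter
mutual informations of the channels.
\end{abstract}

\section{Introduction}
K\"orner and Marton~\cite{KM77} studied the images of a set over two channels
in order to prove converses for multi-user problems. The resulting theory
\cite[Ch.~15]{CK} compares two measures of how far a source set spreads at
the output of a channel.

Let $W_1,\ldots,W_D$ be discrete memoryless channels with a common input
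alphabet $\mcf X$, all alphabets being finite, and fix $\eta\in(0,1)$. For a
nonempty $S\subseteq\mcf X^n$, the first measure is the \emph{entropy}
$H_i(S)$ of the output of $W_i^n$ when the input is uniform on $S$. The second
is the \emph{image size} $g_i(S,\eta)$, the least cardinality of a set $B$
with $W_i^n(B|x^n)\ge\eta$ for all $x^n\in S$. We call $S$
\emph{$\epsilon$-balanced} if
\[
\left|\tfrac1nH_i(S)-\tfrac1n\ln g_i(S,\eta)\right|\le\epsilon,
\qquad i=1,\ldots,D.
\]
Let $M_n(\epsilon)$ be the least $m$ such that every nonempty
$A\subseteq\mcf X^n$ can be partitioned into at most $m$ sets that are
$\epsilon$-balanced. If there is no such $m$, put $M_n(\epsilon)=\infty$.

Graves and Wong \cite[Theorem~2]{GW14} proved that
$M_n(\epsilon)\le n\Gamma$ for fixed $\epsilon$ and large $n$, with $\Gamma$
a constant. They later allowed several messages and a vanishing $\epsilon$,
using polynomially many parts~\cite{GW15}. In \cite[Theorem~11]{GW18} they
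made the outputs information stable on all but an unlikely collection of
parts. For one message and $D$ channels this uses $O(n^{3D})$ parts, with
accuracy $n^{-1/2}$ up to logarithmic factors. These later works cover
messages and non-uniform inputs, which we do not treat. Second-order image
bounds are given by Liu, van Handel and Verd\'u~\cite{LHV} and by
Cao~\cite{Cao}, who also examines the effect of hiding the label of a
partition. To our knowledge, the number of parts that a given tuple of
channels actually requires has not been determined.

Our main result (Theorem~\ref{thm:partition}) is that
\begin{equation}\label{eq:main}
c\,\epsilon^{-d}\le M_n(\epsilon)\le C\epsilon^{-d}
\quad\text{for } \frac{C}{\sqrt n}\le\epsilon\le1,
\end{equation}
where $c$ and $C$ depend only on the channels and $\eta$. The integer $d$,
defined in \eqref{eq:d}, is found from the channel matrices by a rank
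computation. It is one less than the dimension of the achievable entropy
region, and we compute this dimension without a single-letter description of
the region. Theorem~\ref{thm:subset} gives the corresponding optimal form of
the subset result \cite[Theorem~1]{GW14}. Both theorems also have versions for
constant-composition sets whose type is bounded away from zero.

Two further results hold for fixed $\epsilon$ and large $n$. Up to factors
depending on $D$ alone, $M_n(\epsilon)$ is the covering number of a projection
of the entropy region (Theorem~\ref{thm:cover}). For $D=1$ we have
$\lceil\ell/\epsilon\rceil\le M_n(\epsilon)\le\lfloor\ell/\epsilon\rfloor+1$
with a single-letter $\ell$ (Theorem~\ref{thm:one}).

Section~\ref{sec:upper} builds the partitions, largely from known tools.
Section~\ref{sec:dim} computes the dimension of the entropy region, and
section~\ref{sec:lower} develops the sets used in the lower bounds. The
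theorems are proved in section~\ref{sec:mt}, and section~\ref{sec:conc}
interprets them for coding.

\section{Notation}\label{sec:notation}
Logarithms are natural, $[i:j]\defn\{i,\ldots,j\}$, and $\|\cdot\|$ is the
maximum norm. Cubes are closed and axis-parallel, and $\KL$ denotes relative
entropy. We assume $|\mcf X|\ge2$. Channel $W_i$ has output alphabet
$\mcf Y_i$ and may have zero entries. Unless stated otherwise, $c$ and $C$ are
positive constants that depend only on the channels and $\eta$ and may change
from line to line.

Let $W_0$ be the identity channel, so that $H_0(S)=\ln|S|$. Let $I_i(S)$ be
the mutual information across $W_i^n$ for an input uniform on $S$, and write
$\bH(S)\defn(H_i(S))_{i=0}^D$ and $\bI(S)\defn(I_i(S))_{i=0}^D$. Both vectors
are additive under Cartesian products. With
$\phi(x)\defn(H(W_i(\cdot|x)))_{i=0}^D$ and $P_S$ the average type of the
words of $S$,
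\begin{equation}\label{eq:HI}
\bH(S)=\bI(S)+n\sum_xP_S(x)\phi(x).
\end{equation}
Put $L_i(S)\defn\ln g_i(S,\eta)$, which is nonnegative and nondecreasing in
$S$. If $S$ is partitioned into $S_1,\ldots,S_J$ and $w_j=|S_j|/|S|$, then
\begin{gather}
0\le H_i(S)-\sum_jw_jH_i(S_j)\le H(w)\le\ln J,\label{eq:mix}\\
L_i(S)\le\max_jL_i(S_j)+\ln J.\label{eq:union}
\end{gather}

The \emph{entropy region} $\mcf E\subseteq\mathbb R^{D+1}$ is the closure of
the set of vectors $\bH(S)/n$, over all $n$ and all nonempty
$S\subseteq\mcf X^n$. It is compact, and Cartesian products show that it is
convex. Let $v\defn\bI(\mcf X)/\ln|\mcf X|$, so that $v_0=1$ and
$0\le v_i\le1$. The projection
\[
\pi(p)\defn(p_i-v_ip_0)_{i=1}^D
\]
has kernel spanned by $v$.

The \emph{Blackwell measure} \cite{Bla} of a channel $W$ is
$\mu_W\defn\sum_ys_y\delta_{u_y}$, where $s_y=\sum_xW(y|x)$,
$u_y=W(y|\cdot)/s_y$, and outputs with $s_y=0$ are omitted. Two channels are
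\emph{equivalent} if their Blackwell measures agree. That is, they coincide up
to a relabeling of outputs once zero columns are deleted and proportional
columns are merged. The merged output is a sufficient statistic, so equivalent
channels have the same mutual information for every input at every block
length. A channel is \emph{noiseless} if it is equivalent to $W_0$, and
\emph{useless} if all its rows are equal. The useless channels form one
equivalence class.

Group the indices of the channels among $W_0,\ldots,W_D$ that are not useless
into equivalence classes. Let $\mcf V_0\subseteq\mathbb R^{D+1}$ be the span
of the indicator vectors of these classes, and define
\begin{equation}\label{eq:d}
\begin{gathered}
\mcf V\defn\mcf V_0+\mathrm{span}\{\phi(x)-\phi(x'):x,x'\in\mcf X\},\\
d\defn\dim\mcf V-1,\qquad d_0\defn\dim\mcf V_0-1.
\end{gathered}
\end{equation}
Thus $d_0$ counts, up to equivalence, the channels that are neither noiseless
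nor useless, and $d_0\le d\le D$. Every $\bI(S)$ lies in $\mcf V_0$, and hence
so does $v$.

For example, $D$ binary erasure channels with distinct erasure probabilities
in $(0,1)$ have $d_0=d=D$. If $W_1$ is binary symmetric with crossover
probability in $(0,\frac12)$, and $W_2$ is obtained from it by splitting one
output into two equally likely letters, then $d_0=1$ and $d=2$.

\section{Extremal Subset Partition}\label{sec:upper}
We first cut the source into many accurately balanced pieces, and then merge
them. The first lemma applies the smoothing method of \cite{LHV}, whose use
for image sizes was suggested in \cite[Remark~7]{GW18}.

\begin{lemma}\label{lem:smooth}
For every nonempty $S\subseteq\mcf X^n$, $i\in[1:D]$ and $\alpha\in(0,1]$,
\begin{align}
H_i(S)&\le L_i(S)+C\sqrt n,\label{eq:HL}\\
L_i(S)&\le\ln g_i(S,\alpha)+C\sqrt n\left(1+\ln\tfrac1\alpha\right).
\label{eq:blow}
\end{align}
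\end{lemma}
\begin{IEEEproof}
Let $P$ be a product distribution on a finite product space. For
$s\in(0,1)$, let $\mathsf Tf(y^n)$ be the mean of $f$ after each coordinate of
$y^n$ is independently resampled from its marginal with probability $s$.
Reverse hypercontractivity \cite{MOS}, with exponents $0$ and $s$, states that
\[
\E_P\ln\mathsf Tf\ge s^{-1}\ln\E_Pf^s
\]
for positive $f$. By a limit it also holds for the indicator of a set of
positive probability.

Take $s=1/(2\sqrt n)$, let $B$ attain $g_i(S,\alpha)$, and put
\[
F(y^n)\defn\sum_{\tilde y^n\in B}\prod_{t=1}^n
\left(1\{y_t=\tilde y_t\}+s\right).
\]
Then $\Sigma\defn\sum_{y^n}F(y^n)\le|B|e^{ns|\mcf Y_i|}$. For $x^n\in S$ and
$P=W_i^n(\cdot|x^n)$ we have $\mathsf T1_B\le\min\{F,1\}$, and so
\begin{equation}\label{eq:F}
\E_P\max\{-\ln F,0\}\le s^{-1}\ln(1/\alpha).
\end{equation}
Gibbs' inequality gives $H_i(S)\le\ln\Sigma-\E\ln F(Y_i^n)$, with the input
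uniform on $S$. Hence \eqref{eq:F} with $\alpha=\eta$ proves \eqref{eq:HL}.

Next let $u=(1+\ln(1/\alpha))/(s(1-\eta))$. By \eqref{eq:F} and Markov's
inequality, the set $\{F\ge e^{-u}\}$ has probability at least $\eta$ given
any $x^n\in S$. It has at most $e^u\Sigma$ elements, which proves
\eqref{eq:blow}.
\end{IEEEproof}

In the next proof, the passage from a likely output set to an image of a large
subset, and the repeated removal of subsets, follow \cite{GW14}. Combining an
extremal choice with the merging of similar parts is an idea used by Alon
\emph{et al.}~\cite{ANSTV} for projections of finite sets.

\begin{lemma}\label{lem:fine}
Every nonempty $A\subseteq\mcf X^n$ has a partition $S_1,\ldots,S_J$ with
$\ln J\le C\sqrt n$ and $L_i(S_j)\le H_i(S_j)+C\sqrt n$ for all $j$ and all
$i\in[1:D]$.
\end{lemma}
\begin{IEEEproof}
Let $S$ minimize $\sum_{i=1}^DL_i(S)-\sqrt n\ln|S|$ over the nonempty subsets
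of $A$. Since $0\le L_i\le n\ln|\mcf Y_i|$, comparison with $A$ gives
$|S|\ge e^{-C\sqrt n}|A|$. Comparison with a nonempty $T\subseteq S$, together
with the monotonicity of each $L_i$, gives
\begin{equation}\label{eq:extremal}
L_i(S)\le L_i(T)+\sqrt n\ln(|S|/|T|).
\end{equation}

Fix $i$ and let $Q$ be the output distribution for an input uniform on $S$.
Suppose $Q(B)=p>0$, and let $T=\{x^n\in S:W_i^n(B|x^n)\ge p/2\}$. Then
$|T|\ge p|S|/2$ and $g_i(T,p/2)\le|B|$. By \eqref{eq:extremal} and
\eqref{eq:blow},
\begin{equation}\label{eq:B}
\ln|B|\ge L_i(S)-C\sqrt n\,(1+\ln(1/p)).
\end{equation}
List the positive masses of $Q$ as $q_1\ge q_2\ge\cdots$, and put
$p_r=q_1+\cdots+q_r$. Note that $q_r\le1/r$ and
$\sum_rq_r\ln(1/p_r)\le\int_0^1\ln(1/p)\,dp=1$. Applying \eqref{eq:B} to the
$r$ likeliest outputs, for each $r$, yields
\[
H_i(S)\ge\sum_rq_r\ln r\ge L_i(S)-2C\sqrt n.
\]

Now remove $S$ from $A$ and repeat. Each step removes at least a fraction
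$e^{-C\sqrt n}$ of what remains, so at most $1+e^{C\sqrt n}n\ln|\mcf X|$ steps
exhaust $A$.
\end{IEEEproof}

Pieces need not have close entropy vectors to be merged. It suffices that
their projections under $\pi$ are close.

\begin{lemma}\label{lem:merge}
Suppose that $m$ cubes of side $\delta$ cover the points $\pi(\bH(S))/n$ for
all nonempty $S\subseteq A$. Then $A$ has a partition into at most $m$ sets
that are $(\delta+C/\sqrt n)$-balanced.
\end{lemma}
\begin{IEEEproof}
Assign each piece of Lemma~\ref{lem:fine} to a cube containing its point, and
let $U$ be the union of the pieces assigned to one cube. There are numbers
$\gamma_i$ such that each of these pieces satisfies
\[
\gamma_i\le H_i(S_j)-v_i\ln|S_j|\le\gamma_i+n\delta.
\]
Since $v_i\ge0$, \eqref{eq:union} and Lemma~\ref{lem:fine} give
\[
L_i(U)\le\gamma_i+n\delta+v_i\ln|U|+C\sqrt n.
\]
Applying \eqref{eq:mix} to $H_i$ and then to $H_0$ gives
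\[
H_i(U)\ge\gamma_i+v_i(\ln|U|-\ln J).
\]
Hence $L_i(U)-H_i(U)\le n\delta+C\sqrt n$. The opposite difference is bounded
by \eqref{eq:HL}.
\end{IEEEproof}

\section{Dimension of the Entropy Region}\label{sec:dim}
At block length one, the mutual informations of inequivalent channels can be
linearly dependent. Those of erasure channels are all multiples of $H(X)$. We
show that no such relation holds at every block length. Write $I(P,W)$ for the
mutual information across $W$ with input distribution $P$. The proof uses the
Hellinger transform. That this transform determines the Blackwell measure is
classical \cite{Tor}, and we include the short argument.

\begin{lemma}\label{lem:indep}
Let $U_1,\ldots,U_r$ be pairwise inequivalent channels on $\mcf X$, none
useless. If $\sum_jc_jI(P,U_j^k)=0$ for every $k\ge1$ and every distribution
$P$ on $\mcf X^k$, then $c_1=\cdots=c_r=0$.
\end{lemma}
\begin{IEEEproof}
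Add a useless channel $U_0$ with coefficient $c_0=-\sum_{j\ge1}c_j$. The
hypothesis still holds, and the coefficients now sum to zero.

We first claim that the signed measure $\nu\defn\sum_{j=0}^rc_j\mu_{U_j^k}$
vanishes for each $k$. For $P\in(0,\infty)^{\mcf X^k}$ with total mass $|P|$,
the quantity $|P|\,I(P/|P|,U_j^k)$ equals
\[
|P|\ln|P|-\int\ip Pu\ln\ip Pu\,d\mu_{U_j^k}(u)
\]
plus a linear function of $P$. Therefore $\sum_u\nu(u)\ip Pu\ln\ip Pu$ is
linear in $P$. Each atom $u$ is a probability vector, so differentiating twice
along $P+t(1,\ldots,1)$ gives
\[
\sum_u\frac{\nu(u)}{\ip Pu+t}=0,\qquad t>0.
\]
Choose $P$ so that the finitely many numbers $\ip Pu$ are distinct. Uniqueness
of partial fractions gives $\nu=0$.

For a distribution $\alpha$ on $\mcf X$, define the Hellinger transform
\[
\Phi_j(\alpha)\defn\sum_y\prod_xU_j(y|x)^{\alpha(x)}
=\int\prod_xu(x)^{\alpha(x)}d\mu_{U_j}(u),
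\]
where $0^0=1$. The transform of $U_j^k$ at
$\alpha_1\times\cdots\times\alpha_k$ is $\prod_t\Phi_j(\alpha_t)$. Thus
$\nu=0$ implies
\begin{equation}\label{eq:char}
\sum_{j=0}^rc_j\prod_{t=1}^k\Phi_j(\alpha_t)=0
\end{equation}
for all $\alpha_1,\ldots,\alpha_k$. This also holds for $k=0$.

Next we show that $\Phi_j\ne\Phi_l$ for $j\ne l$. Among the atoms of the
nonzero signed measure $\nu'=\mu_{U_j}-\mu_{U_l}$, pick one whose support
$\mcf X'\subseteq\mcf X$ is maximal under inclusion. For $\alpha$ with support
exactly $\mcf X'$,
\[
\Phi_j(\alpha)-\Phi_l(\alpha)
=\sum_{u:\,\mathrm{supp}\,u=\mcf X'}\nu'(u)e^{\ip\alpha{\ln u}}.
\]
No two of the vectors $\ln u$ differ by a constant on $\mcf X'$, because each
$u$ sums to one. So there is $\beta\in\mathbb R^{\mcf X'}$ with zero sum for
which the numbers $\ip\beta{\ln u}$ are distinct. Along $\alpha+t\beta$ the
sum above is a nontrivial combination of distinct exponentials in $t$, and it
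cannot vanish for all small $t$.

Finally fix $j$. For each $l\ne j$ choose $\alpha_l$ with
$\Phi_j(\alpha_l)\ne\Phi_l(\alpha_l)$. Expanding the product and using
\eqref{eq:char}, we get
\[
\sum_{h=0}^rc_h\prod_{l\ne j}\big(\Phi_h(\alpha_l)-\Phi_l(\alpha_l)\big)=0.
\]
The product is nonzero exactly when $h=j$, so $c_j=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:basis}
There are $k$ and nonempty sets $G_0,\ldots,G_{d+1}\subseteq\mcf X^k$ with
$|G_0|=1$ and $|G_1|\ge2$ such that, with $e_j\defn\bH(G_j)-\bH(G_0)$,
\begin{enumerate}
\item $e_1,\ldots,e_{d+1}$ is a basis of $\mcf V$, and
\item $e_1,\ldots,e_{d_0+1}$ is a basis of $\mcf V_0$, and all words in
$G_0,\ldots,G_{d_0+1}$ have the uniform type.
\end{enumerate}
Consequently the affine hull of $\mcf E$ is $\phi(x)+\mcf V$ for any
$x\in\mcf X$, and $\dim\mcf E=d+1$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be a rational distribution on $\mcf X^l$. For $m$ such that $mP$ is
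integral, let $T_m\subseteq(\mcf X^l)^m$ be the type class of $P$. It has
constant composition as a subset of $\mcf X^{lm}$. For an input uniform on
$T_m$, each of the $m$ blocks has law $P$. Since
$P^m(T_m)\ge(m+1)^{-|\mcf X|^l}$, the output law $Q$ over the $i$th channel
satisfies $Q\le(m+1)^{|\mcf X|^l}(PW_i^l)^m$. Hence
\begin{align}
H_i(T_m)&=mH(PW_i^l)-\KL\big(Q\|(PW_i^l)^m\big)\notag\\
&=mH(PW_i^l)-O(\ln m),\label{eq:type}
\end{align}
and $I_i(T_m)/m\to I(P,W_i^l)$.

It follows that the vectors $\bI(S)$ of constant-composition sets span
$\mcf V_0$. Otherwise a nonzero linear functional on $\mcf V_0$ would
annihilate them all. By the limit above and continuity in $P$, it would give a
relation among class representatives that Lemma~\ref{lem:indep} excludes.

Choose $d_0+1$ constant-composition sets whose vectors $\bI$ form a basis of
$\mcf V_0$. Appending a fixed word to a set does not change $\bI$, so we may
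give them a common length $k$ and the uniform type. Call them
$G_1,\ldots,G_{d_0+1}$, and let $G_0$ consist of one word of length $k$ and
uniform type. By \eqref{eq:HI}, $e_j=\bI(G_j)$ for $j\le d_0+1$. As $e_1\ne0$,
we have $|G_1|\ge2$.

Changing one letter $x'$ of the word in $G_0$ to $x$ adds $\phi(x)-\phi(x')$
to its entropy vector. Such singletons complete the basis to one of $\mcf V$.
Finally, $\mcf E\subseteq\phi(x)+\mcf V$ by \eqref{eq:HI}, and $\mcf E$
contains the $d+2$ affinely independent points $\bH(G_j)/k$.
\end{IEEEproof}

\section{Unions of Product Sets}\label{sec:lower}
A \emph{block family} $\mcf B$ is a finite collection of nonempty sets, each
contained in some $\mcf X^k$, that includes $\{x\}$ for every $x\in\mcf X$. A
\emph{$\mcf B$-product} is a Cartesian product of members of $\mcf B$.
Constants in this section may also depend on $\mcf B$.

\begin{lemma}\label{lem:product}
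If $B\subseteq\mcf X^n$ is a $\mcf B$-product and $T\subseteq B$ is nonempty,
then for $i\in[1:D]$,
\[
|H_i(T)-H_i(B)|\le C\sqrt n\,\big(1+\ln(|B|/|T|)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $Q_T$ and $Q_B$ be the output laws, $\lambda=\ln(|B|/|T|)$, and
$f=-\ln Q_B-H_i(B)$. Since $Q_T\le e^\lambda Q_B$, we have
$0\le\KL(Q_T\|Q_B)\le\lambda$. Under $Q_B$, $f$ is a sum of at most $n$
independent, centered, uniformly bounded terms. Hoeffding's lemma gives
$\ln\E_{Q_B}e^{\pm f/\sqrt n}\le C$. The variational formula for relative
entropy then gives $|\E_{Q_T}f|\le\sqrt n(\lambda+C)$. It remains to note that
$H_i(T)-H_i(B)=\E_{Q_T}f-\KL(Q_T\|Q_B)$.
\end{IEEEproof}

A balanced set may collect small, atypical subsets from many different
products. The next lemma shows that this cannot make it large.

\begin{lemma}\label{lem:separated}
For each $\mcf B$ there is $C_{\mcf B}$ with the following property. Let
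$\epsilon\ge C_{\mcf B}/\sqrt n$, and let $\{A_z\}$ be at most $e^{\sqrt n}$
disjoint $\mcf B$-products in $\mcf X^n$ such that
\[
\max_{i\in[1:D]}|H_i(A_z)-H_i(A_{z'})|\ge n\epsilon\quad\text{for }z\ne z'.
\]
Then every $\epsilon$-balanced $S\subseteq\bigcup_zA_z$ satisfies
$|S|\le e^{4D}\max_z|A_z|$.
\end{lemma}
\begin{IEEEproof}
Let $X^n$ be uniform on $S$, and define $Z$ by $X^n\in A_Z$. For $z$ in the
support of $Z$, put $S_z=S\cap A_z$ and $\lambda_z=\ln(|A_z|/|S_z|)$. With
$\Lambda=\E\lambda_Z$, the chain rule gives
\begin{equation}\label{eq:size}
\ln|S|=H(Z)+\E\ln|A_Z|-\Lambda.
\end{equation}

Let $\xi_i(z)=L_i(S)-H_i(A_z)$. Since $L_i(S)\ge L_i(S_z)$, \eqref{eq:HL} and
Lemma~\ref{lem:product} give
\[
\xi_i(z)\ge-C_1\sqrt n\,(1+\lambda_z)
\]
for a constant $C_1$. On the other hand $S$ is balanced and $H(Z)\le\sqrt n$.
So by \eqref{eq:mix} and Lemma~\ref{lem:product}, after enlarging $C_1$,
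\begin{align*}
\E\xi_i(Z)&\le n\epsilon+H(Z)+\E[H_i(S_Z)-H_i(A_Z)]\\
&\le n\epsilon+C_1\sqrt n\,(1+\Lambda).
\end{align*}
Using $|\xi|=\xi+2\max\{-\xi,0\}$, we obtain
\[
\E|\xi_i(Z)|\le n\epsilon+3C_1\sqrt n\,(1+\Lambda).
\]

Set $C_{\mcf B}=3DC_1$ and $\zeta_i=\lfloor\xi_i(Z)/(n\epsilon)\rfloor$. Then
$\E|\zeta_i|\le3+\Lambda/D$. As $\sum_{u\in\mathbb Z}e^{-|u|}<e$, Gibbs'
inequality gives $H(\zeta_i)\le4+\Lambda/D$. By the separation hypothesis,
$(\zeta_1,\ldots,\zeta_D)$ determines $Z$. Hence $H(Z)\le4D+\Lambda$, and
$\Lambda$ cancels in \eqref{eq:size}.
\end{IEEEproof}

\begin{lemma}\label{lem:realize}
Let $\tau>0$, and let $p^1,\ldots,p^m\in\mcf E$ satisfy
$p^1_0\ge\cdots\ge p^m_0$. There is a block family $\mcf B$ such that, for all
large $n$, there are disjoint $\mcf B$-products
$A_1,\ldots,A_m\subseteq\mcf X^n$ with $\|\bH(A_z)/n-p^z\|\le\tau$ for all $z$
and $|A_z|\ge n|A_{z+1}|$ for $z<m$. If all $p^z_0$ are equal, the last
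property may be replaced by $\max_z|A_z|\le2\min_z|A_z|$.
\end{lemma}
\begin{IEEEproof}
Fix $\omega\in(0,\frac16)$ and choose $F_z\subseteq\mcf X^{k_z}$ with
$\|\bH(F_z)/k_z-p^z\|\le\omega$. Let $B_z$ be the product of
$\lfloor(1-6\omega)n/k_z\rfloor$ copies of $F_z$. Put $\sigma_z=-z\ln(2n)$ for
the first claim and $\sigma_z=0$ for the second. Let $t_z$ be the least
integer with
\[
\ln|B_z|+t_z\ln2\ge(1-6\omega)np^z_0+2\omega n+\sigma_z.
\]
For large $n$ we have $0\le t_z\le5\omega n$. Form $A_z$ by appending to $B_z$
first $t_z$ copies of a fixed two-letter subset of $\mcf X$, and then a fixed
word that brings the length to $n$ and whose last $\lceil\log_2m\rceil$
letters encode $z$.

The sets $A_z$ are disjoint. The left side above is $\ln|A_z|$, and it exceeds
the right side by less than $\ln2$, which gives the claims about sizes. Lastly
$\|\bH(A_z)/n-p^z\|\le C'\omega+o(1)$, where $C'$ depends only on the
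alphabets. Take $\omega$ small.
\end{IEEEproof}

\section{Optimal Image Size Partitions}\label{sec:mt}

\begin{theorem}\label{thm:subset}
Fix the channels and $\eta\in(0,1)$. There are $c,C>0$ such that, whenever
$C/\sqrt n\le\epsilon\le1$,
\begin{enumerate}
\item every nonempty $A\subseteq\mcf X^n$ has an $\epsilon$-balanced subset of
size at least $c\,\epsilon^d|A|$, and
\item some nonempty $A\subseteq\mcf X^n$ has no $\epsilon$-balanced subset of
size greater than $C\epsilon^d|A|$.
\end{enumerate}
If $A$ is restricted to the subsets of the type class of a given $n$-type $P$
with $\min_xP(x)\ge\rho>0$, then both statements hold with $d_0$ in place of
$d$, and with constants that also depend on $\rho$.
\end{theorem}
\begin{IEEEproof}
The kernel of $\pi$ is a line in $\mcf V_0$, so $\dim\pi(\mcf V)=d$ and
$\dim\pi(\mcf V_0)=d_0$. By \eqref{eq:HI}, the points $\pi(\bH(S))/n$ lie in a
bounded subset of a translate of $\pi(\mcf V)$. They are therefore covered by
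$C\epsilon^{-d}$ cubes of side $\epsilon/2$. By Lemma~\ref{lem:merge}, in the
stated range of $\epsilon$ every $A$ has a partition into at most
$C\epsilon^{-d}$ sets that are $\epsilon$-balanced. The largest of them proves
1). Within a type class the points lie in a translate of $\pi(\mcf V_0)$, and
the same argument gives $d_0$.

For 2) we may assume $d\ge1$. We may also assume that $n$ is large, since the
range of $\epsilon$ forces $n\ge C^2$. Fix an $n$-type $P$ with
$\min_xP(x)\ge\rho\defn1/(2|\mcf X|)$. Take $k$, $G_j$ and $e_j$ from
Lemma~\ref{lem:basis}. For $j\in[2:d+1]$ put
\[
r_j=\frac{\ln|G_j|}{\ln|G_1|},\qquad f_j=e_j-r_je_1.
\]
The $f_j$ have zeroth coordinate $0$ and are linearly independent. So there is
$c_1>0$ with $\|\sum_jt_jf_j\|\ge c_1\|t\|$ for all real vectors $t$. Let
\[
R=\left\lfloor\frac{\rho n}k\right\rfloor,\quad r=d+\sum_jr_j,\quad
q=\left\lceil\frac{n\epsilon+\|e_1\|}{c_1}\right\rceil.
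\]
Let $\mcf Z$ consist of the vectors $t=(t_2,\ldots,t_{d+1})$ whose entries are
multiples of $q$ in $[0,R/(2r)]$. Since $q\le Cn\epsilon$,
\[
c\,\epsilon^{-d}\le\left(\frac R{2rq}\right)^d\le|\mcf Z|\le(n+1)^d.
\]
For $t\in\mcf Z$ set
\[
t_1=\Big\lfloor\frac R2-\sum_{j\ge2}r_jt_j\Big\rfloor,\qquad
t_0=R-\sum_{j\ge1}t_j.
\]
Both are nonnegative by the choice of $r$.

The integers $nP(x)-kR/|\mcf X|$ are all at least $\rho n/2$. Hence at least
$2^{\lfloor\rho n/2\rfloor}\ge|\mcf Z|$ words of length $n-kR$ have these
letter counts. Give each $t$ its own such word $u_t$, and define
\[
A_t\defn G_0^{t_0}\times\cdots\times G_{d+1}^{t_{d+1}}\times\{u_t\},
\qquad A\defn\bigcup_{t\in\mcf Z}A_t.
\]
The $A_t$ are disjoint products from a block family that depends only on the
channels. By additivity,
\[
\bH(A_t)=h+\sum_{j\ge2}t_jf_j-\theta_te_1,
\]
where $h$ does not depend on $t$ and $\theta_t\in[0,1)$. The zeroth coordinate
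shows that the sizes $|A_t|$ agree within a factor $|G_1|$. For $t\ne t'$, one
of the other coordinates differs by at least $c_1q-\|e_1\|\ge n\epsilon$.
Lemma~\ref{lem:separated} now shows that every $\epsilon$-balanced
$S\subseteq A$ satisfies
\[
\frac{|S|}{|A|}\le\frac{e^{4D}|G_1|}{|\mcf Z|}\le C\epsilon^d.
\]

For a prescribed type, run the same construction with the given $P$ and
$\rho$, and with $d_0$ in place of $d$. It uses only $G_0,\ldots,G_{d_0+1}$,
whose words have the uniform type. So every word of $A$ has type $P$.
\end{IEEEproof}

\begin{theorem}\label{thm:partition}
Fix the channels and $\eta\in(0,1)$. There are $c,C>0$ such that
\[
c\,\epsilon^{-d}\le M_n(\epsilon)\le C\epsilon^{-d}
\]
whenever $C/\sqrt n\le\epsilon\le1$. If only subsets of the type class of an
$n$-type $P$ with $\min_xP(x)\ge\rho>0$ are to be partitioned, the same holds
with $d_0$ in place of $d$, and with constants that also depend on $\rho$.
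\end{theorem}
\begin{IEEEproof}
The partitions were constructed in the first paragraph of the previous proof.
The lower bounds follow from part 2) of Theorem~\ref{thm:subset}.
\end{IEEEproof}

In general the range of $\epsilon$ cannot be extended beyond a constant
factor. Suppose that $\eta\ne\frac12$ and that some row $W_i(\cdot|x)$ is not
uniform on its support. For $S=\{(x,\ldots,x)\}$, Strassen's
expansion~\cite{Str} gives $L_i(S)-H_i(S)=\sigma z_\eta\sqrt n+o(\sqrt n)$.
Here $\sigma^2>0$ is the variance of $\ln W_i(Y|x)$ for
$Y\sim W_i(\cdot|x)$, and $z_\eta\ne0$ is the standard normal $\eta$-quantile.
So $M_n(c/\sqrt n)=\infty$ for small $c$ and large $n$.

The constants in Theorem~\ref{thm:partition} depend on the channels. For fixed
$\epsilon$, the entropy region accounts for this dependence.

\begin{theorem}\label{thm:cover}
Fix the channels, $\eta\in(0,1)$ and $\epsilon>0$. Let $N(\epsilon)$ be the
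least number of cubes of side $\epsilon$ that cover $\pi(\mcf E)$. For all
sufficiently large $n$,
\[
700^{-D}N(\epsilon)\le M_n(\epsilon)\le2^DN(\epsilon).
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:merge} with $\delta=\epsilon/2$.

For the lower bound, choose a maximal set of points of $\pi(\mcf E)$ at mutual
distance at least $3\epsilon$, and let $m$ be its size. Cubes of side
$6\epsilon$ centered at these points cover $\pi(\mcf E)$, so
$m\ge6^{-D}N(\epsilon)$.

The convex set $\mcf E$ contains $o\defn|\mcf X|^{-1}\sum_x\phi(x)$ and
$\bH(\mcf X)=o+v\ln|\mcf X|$. For each $p\in\mcf E$ it therefore contains
\[
\tfrac12\big(p+o+(\ln|\mcf X|-p_0)v\big)
=\tfrac12\bH(\mcf X)+\tfrac12\big(0,\pi(p)\big).
\]
This gives $m$ points of $\mcf E$ with a common zeroth coordinate and mutual
distance at least $3\epsilon/2$. Apply Lemma~\ref{lem:realize} to them with
$\tau=\epsilon/4$ and sizes within a factor $2$. For large $n$,
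Lemma~\ref{lem:separated} shows that an $\epsilon$-balanced subset of the
union occupies at most a fraction $2e^{4D}/m$ of it. Since
$2(6e^4)^D\le700^D$, the bound follows.
\end{IEEEproof}

Now let $D=1$, and let $Y$ be the output of $W_1$ with input $X$. For
$0\le t\le\ln|\mcf X|$ define
\begin{align*}
\psi_+(t)&\defn\max_{P_X}\min\{H(Y),\,t+H(Y|X)\},\\
\psi_-(t)&\defn\min\{H(Y|U):H(X|U)\ge t\},
\end{align*}
where the second minimum is over finite Markov chains $U\to X\to Y$. Put
$\ell\defn\max_t\,[\psi_+(t)-\psi_-(t)]$.

\begin{theorem}\label{thm:one}
Let $D=1$, and fix $\eta\in(0,1)$ and $\epsilon>0$. For all sufficiently large
$n$,
\[
\lceil\ell/\epsilon\rceil\le M_n(\epsilon)\le\lfloor\ell/\epsilon\rfloor+1.
\]
The two bounds agree unless $\ell/\epsilon$ is an integer.
\end{theorem}
\begin{IEEEproof}
We first check that
\begin{equation}\label{eq:ell}
\ell=\max\{b'-b:(a,b),(a',b')\in\mcf E,\ a'\le a\}.
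\end{equation}
This step is standard (cf.\ \cite{WW} and \cite[Ch.~15]{CK}). Let
$(a,b)=\bH(S)/n$ and let $X^n$ be uniform on $S$. For an independent uniform
time $K\in[1:n]$, set $(X,Y)=(X_K,Y_K)$ and $U=(K,X^{K-1})$. Then $b\le H(Y)$
and $b\le a+H(Y|X)$. Also $a=H(X|U)$, and $b\ge H(Y|U)$ because
$H(Y_k|Y^{k-1})\ge H(Y_k|X^{k-1})$. Thus $\psi_-(a)\le b\le\psi_+(a)$. This
extends to all of $\mcf E$, since $\psi_+$ is continuous and the pairs
$(H(X|U),H(Y|U))$ form a compact set.

Conversely, each such pair lies in $\mcf E$ by \eqref{eq:type} and convexity.
So does $(R,R+H(Y|X))$ for $0\le R\le I(X;Y)$. For $R=0$ use singletons. For
$0<R<I(X;Y)$ use constant-composition codes with rates tending to $R$, types
tending to $P_X$ and vanishing error probability \cite[Ch.~6]{CK}, together
with Fano's inequality and \eqref{eq:HI}. The endpoint follows by closure. As
$\psi_+$ and $\psi_-$ are nondecreasing, $\psi_+(t)$ is the largest $b$ in
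$\mcf E$ with $a\le t$, and $\psi_-(t)$ is the smallest $b$ with $a\ge t$.
This proves \eqref{eq:ell}.

For the upper bound, let $m=\lfloor\ell/\epsilon\rfloor+1$ and choose $\delta$
with $\ell/m<\delta<\epsilon$. Partition $A$ by Lemma~\ref{lem:fine}. Let
$S_*$ be a piece that maximizes $H_0-n^{-1/4}H_1$, and put $h_*=H_1(S_*)$.
Every piece satisfies
\begin{equation}\label{eq:star}
H_0(S_j)-H_0(S_*)\le n^{-1/4}\big(H_1(S_j)-h_*\big).
\end{equation}
The right side is at most $n^{3/4}\ln|\mcf Y_1|$. By \eqref{eq:ell} and the
compactness of $\mcf E$, it follows that $H_1(S_j)\le h_*+n\ell+o(n)$,
uniformly in $A$ and $j$. So for large $n$ we can assign each piece to the
least $r\in[1:m]$ with $H_1(S_j)\le h_*+nr\delta$. Let $U_r$ be the union of
the pieces assigned to $r$, and discard empty unions.

By \eqref{eq:union}, $L_1(U_r)\le h_*+nr\delta+C\sqrt n$. For $r\ge2$,
\eqref{eq:mix} gives $H_1(U_r)\ge h_*+n(r-1)\delta$. For $r=1$, average
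\eqref{eq:star} over the pieces of $U_1$, weighted by size. Using
\eqref{eq:mix} and $S_*\subseteq U_1$, we get
\[
n^{-1/4}\big(H_1(U_1)-h_*\big)\ge\ln\frac{|U_1|}{J|S_*|}\ge-C\sqrt n.
\]
Thus $L_1(U_r)-H_1(U_r)\le n\delta+Cn^{3/4}$ for every $r$. With
\eqref{eq:HL}, each $U_r$ is $\epsilon$-balanced for large $n$.

For the lower bound, let $m=\lceil\ell/\epsilon\rceil$ and assume $m\ge2$.
Then $\Delta\defn\ell/(m-1)>\epsilon+3\tau$ for some $\tau\in(0,1]$. Take $m$
equally spaced points $(a_z,b_z)$ on the segment joining a maximizing pair in
\eqref{eq:ell}, so that $a_{z+1}\le a_z$ and $b_{z+1}=b_z+\Delta$.
Lemma~\ref{lem:realize} gives disjoint products $A_z$ with
$|A_z|\ge n|A_{z+1}|$. Theorem~\ref{thm:subset} gives $\tau$-balanced sets
$A_z'\subseteq A_z$ with $|A_z'|\ge c\tau^d|A_z|$. By \eqref{eq:HL} and
Lemma~\ref{lem:product}, every nonempty $T\subseteq A'_z$ satisfies
\begin{equation}\label{eq:up}
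H_1(T)\le L_1(A'_z)+C\sqrt n\le n(b_z+2\tau)+O(\sqrt n).
\end{equation}
If moreover $|T|\ge|A_z'|/m$, the same two facts give
\begin{equation}\label{eq:down}
L_1(T)\ge n(b_z-\tau)-O(\sqrt n).
\end{equation}

Suppose $\bigcup_zA'_z$ is partitioned into fewer than $m$ sets. Then one of
them, $S$, contains at least a fraction $1/m$ of both $A'_z$ and $A'_{z'}$ for
some $z<z'$. The sets $A'_u$ with $u>z$ make up only a fraction $O(1/n)$ of
$S$. Hence \eqref{eq:mix} and \eqref{eq:up} give
$H_1(S)\le n(b_z+2\tau)+O(\sqrt n)$. But \eqref{eq:down}, applied to
$S\cap A'_{z'}$, gives $L_1(S)\ge n(b_z+\Delta-\tau)-O(\sqrt n)$. So $S$ is
not $\epsilon$-balanced when $n$ is large.
\end{IEEEproof}

For the binary erasure channel with erasure probability $p$, write $h_p$ for
the binary entropy of $p$. Then $\psi_+(t)=h_p+\min\{t,(1-p)\ln2\}$ and
$\psi_-(t)=h_p+(1-p)t$, so $\ell=p(1-p)\ln2$. With $p=\frac12$ and an accuracy
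of $0.03$ bits per letter, exactly nine parts are needed at all large block
lengths.

\section{Concluding Remark}\label{sec:conc}
In a converse argument, $A$ is a uniformly used codebook and one conditions on
the index $E$ of the part that contains the codeword. This changes any mutual
information by at most $H(E)$. In the range of \eqref{eq:main},
Theorem~\ref{thm:partition} achieves $H(E)\le d\ln(1/\epsilon)+O(1)$ for every
codebook. On the codebook of Theorem~\ref{thm:subset}, every
$\epsilon$-balanced part has probability at most $C\epsilon^d$, so every
balanced partition has $H(E)\ge d\ln(1/\epsilon)-O(1)$. Discarding a fixed
fraction of that codebook does not change the order of the number of parts
either. The worst-case cost of exchanging image sizes for entropies is
therefore $d\ln(1/\epsilon)+O(1)$ nats. It is bounded in $n$ at a fixed
accuracy, and it equals $\frac d2\ln n+O(1)$ at accuracy $C/\sqrt n$. We have
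not determined the leading constant of $M_n(\epsilon)$ for $D\ge2$.

\end{document}
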